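# OPTIMAL ERROR ESTIMATION FOR SCALE INVARIANT DISCRIMINANT ANALYSIS AFTER FEATURE SCREENING

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we determine how accurately the misclassification rate of scale invariant discriminant analysis can be estimated when the features are first screened by $t$ tests on the same data. We consider two Gaussian classes at bounded Mahalanobis distance, a dimension proportional to the sample size $n$, a fixed critical value, and an unknown common correlation matrix with eigenvalues bounded away from zero and infinity. The minimax rate is $(\log n)^{1/4}n^{-1/2}$, so root-$n$ estimation is impossible. A closed-form estimator attains this rate, and it gives asymptotically exact confidence intervals when certain observable weights are not too large. For independent features, we find and attain the exact local minimax constant. For equal class sizes, leave-one-out cross-validation with the screening repeated in every fold has error of exact order $n^{-1/4}$.

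*Key words and phrases:* Cross-validation, discriminant analysis, feature screening, minimax estimation, sample correlation matrix, scale invariant.

## 1. Introduction

Linear discriminant analysis (Fisher, 1936) and its regularized version (Friedman, 1989) are standard tools for classification. When the dimension is comparable to the sample size, their error rates have been derived from random matrix theory (Dobriban and Wager, 2018; Wang and Jiang, 2018). Li et al. (2025) extended this theory to the scale invariant discriminant analysis (SIDA), which regularizes the sample correlation matrix.

In these results the features are fixed in advance. In applications, they are commonly selected by two-sample $t$ tests (Fan and Fan, 2008). Li et al. (2025) themselves screen their gene data in this way, apply SIDA, and report leave-one-out error rates. The quantity of practical interest is then the error of the screened classifier. We ask how well it can be estimated.

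Specifically, let $x_{i,1},\dots,x_{i,n_i}\sim N(u_i,\Sigma)$, $i=1,2$, be independent samples in $\mathbb R^p$, and let $n=n_1+n_2$. Denote the sample means by $\bar x_1,\bar x_2$ and the pooled sample covariance matrix by $S_n$. Put
$$D=\mathrm{diag}(S_n),\qquad \hat R=D^{-1/2}S_nD^{-1/2},\qquad t=(n_1n_2/n)^{1/2}D^{-1/2}(\bar x_1-\bar x_2).$$
For $B\subset\{1,\dots,p\}$, let $G_B$ be $(\hat R_{BB}+\lambda I)^{-1}$ padded with zeros to size $p\times p$. Fix $\lambda>0$ and a critical value $\tau>0$, and set
$$A=\{j:|t_j|>\tau\},\qquad w=G_At .$$
The screened SIDA assigns $x$ to the first class if $\{x-(\bar x_1+\bar x_2)/2\}^TD^{-1/2}w>0$. We write $\mathrm{Err}$ for its misclassification rate given the samples, with equal prior probabilities.

For fixed features, Zollanvari and Dougherty (2015) gave a consistent error estimator for regularized discriminant analysis. Ambroise and McLachlan (2002) showed that ignoring the selection causes a large bias, and Efron (2009) proposed empirical Bayes corrections. It is known that selection adds a boundary term to the formula of Stein (1981); see Tibshirani (2015) and Mikkelsen and Hansen (2018). The closest work to our construction is Deledalle, Peyré and Fadili (2013). They estimated this term by a kernel and proved consistency for hard thresholding of independent coordinates with known variance. Our sinc kernel and logarithmic factor have antecedents in the estimation of normal mixture densities (Zhang, 1997; Kim, 2014). We know of no optimal rate or limit law for the error of a screened classifier with unknown covariance.

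Cross-validation is root-$n$ accurate under stability conditions (Austern and Zhou, 2020). Nachum, Urbanke and Weinberger (2025) obtained slower rates for the majority rule and in worst cases, and a slower leave-one-out rate is conjectured for some nonsmooth regression losses in arXiv:2612.41595. After gene selection, leave-one-out is regarded as highly variable (McLachlan, Chevelu and Zhu, 2008). Theorem 4 below quantifies this.

The rest of the paper is arranged as follows. Section 2 presents the estimator, its optimality, the comparison with cross-validation and some examples. Section 3 discusses the scope of the results. All proofs are in the Appendix.

## 2. Error Estimation after Screening

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Define
$$a=t^Tw/n,\qquad c=\mathrm{tr}(G_A\hat R)/n,\qquad \sigma^2=w^T\hat Rw/n,$$
$$\Psi(J)=\frac12\sum_{i=1}^2\Phi\left\{-\frac{n(1-c)a-2n_{3-i}(c+J)}{2\sqrt{n_1n_2}\,\sigma}\right\}.$$
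Without screening, $\Psi(0)$ estimates the error. The argument $J$ will account for the selection. For each feature $j$ and each sign $\nu=\pm1$, put
$$m_j=(\hat RG_{A\setminus j}t)_j,\quad \gamma_j=1+\lambda-(\hat RG_{A\setminus j}\hat R)_{jj},\quad \beta_j=1-\frac{\lambda}{\gamma_j},\quad \alpha_{j\nu}=\beta_j(\tau-\nu m_j).$$
One matrix inversion gives all of these, since $\gamma_j=1/(G_A)_{jj}$ and $m_j=t_j-\gamma_jw_j$ for $j\in A$.

When $t_j$ increases through $\nu\tau$, the coordinate $(\hat Rw)_j$ jumps by $\alpha_{j\nu}$. Stein's formula therefore contains point masses, which we replace by a kernel $K$:
$$J(K)=\frac1n\sum_{j,\nu}\alpha_{j\nu}K(t_j-\nu\tau),\qquad \widehat{\mathrm{Err}}(K)=\Psi\{J(K)\},$$
$$\widehat{\mathrm{se}}(K)=\frac{\Psi'\{J(K)\}}{n}\Big\{\sum_{j,\nu}\alpha_{j\nu}^2K(t_j-\nu\tau)^2\Big\}^{1/2}.$$
These statistics are scale invariant. Our estimator uses $K_T(x)=\sin(Tx)/(\pi x)$.

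### 2.1. Main results

Write $\Sigma=\Lambda R\Lambda$, where $\Lambda$ is positive diagonal and $R$ is a correlation matrix. Put $\theta=(n_1n_2/n)^{1/2}\Lambda^{-1}(u_1-u_2)$. We assume the following.

(C1) $p/n_i\to y_i\in(0,\infty)$ for $i=1,2$.

(C2) The eigenvalues of $R$ lie in $[1/c_0,c_0]$ for a constant $c_0\ge1$.

(C3) $(u_1-u_2)^T\Sigma^{-1}(u_1-u_2)\le\Delta_0^2$ for a constant $\Delta_0>0$.

No sparsity or limiting spectrum is required, and the variances are arbitrary. The upper bounds hold along every sequence of such parameters, and hence uniformly.

**Theorem 1.** *Under (C1)–(C3), if $(c_0\log n)^{1/2}\le T\le n^{1/2}$, then*
$$\widehat{\mathrm{Err}}(K_T)-\mathrm{Err}=O_p\big(\sqrt{T/n}\big).$$

**Theorem 2.** *Under the conditions of Theorem 1, $\widehat{\mathrm{se}}(K_T)$ is of exact order $\sqrt{T/n}$ in probability. If also $\max_j|m_j|=o_p(\sqrt{n/T})$, then*
$$\frac{\widehat{\mathrm{Err}}(K_T)-\mathrm{Err}}{\widehat{\mathrm{se}}(K_T)}\xrightarrow{d}N(0,1).$$

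The additional condition involves only observed quantities. Section 2.3 verifies it for a class of correlation matrices.

Next, consider independent features. Let $J_0$, $\widehat{\mathrm{Err}}_0$ and $\widehat{\mathrm{se}}_0$ be the above statistics with $K=K_T$, $T=\sqrt{\log n}$ and every $m_j$ replaced by zero. Put
$$\beta=\frac{1-c}{1-c+\lambda},\qquad f_n=\frac1n\sum_j\{\varphi(\tau-\theta_j)+\varphi(\tau+\theta_j)\}.$$

**Theorem 3.** *Assume (C1).*

*(a) If $\Sigma$ is diagonal and (C3) holds, then $(\widehat{\mathrm{Err}}_0-\mathrm{Err})/\widehat{\mathrm{se}}_0\xrightarrow{d}N(0,1)$, and*
$$\widehat{\mathrm{se}}_0=\{1+o_p(1)\}\,\Psi'(J_0)\,\tau\beta\sqrt{\frac{f_n}{\pi}}\;\frac{(\log n)^{1/4}}{\sqrt n}.\tag{2.1}$$

*(b) Let $\Sigma=I$ and $n_1u_1+n_2u_2=0$ be known. Fix a distribution $\Pi$ with finite second moment and a radius $\eta_0>0$. Let $\Theta_n$ contain those $\theta$ whose coordinates have an empirical distribution within 2-Wasserstein distance $\eta_0$ of $\Pi$. Then, for every $x>0$,*
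$$\liminf_{n\to\infty}\ \inf_{\tilde E}\ \sup_{\theta\in\Theta_n}P\big(|\tilde E-\mathrm{Err}|>x\,\widehat{\mathrm{se}}_0\big)\ge2\Phi(-x),$$
*where the infimum is over all estimators.*

Thus (2.1) is the exact local minimax standard error for independent features. Taking $\Pi$ to be the point mass at zero and $\eta_0$ small gives the lower bound in the next result. Theorem 1 gives the upper bound.

**Corollary 1.** *Assume (C1), put $r_n=(\log n)^{1/4}n^{-1/2}$, and take suprema over all parameters satisfying (C2) and (C3). With $T=(c_0\log n)^{1/2}$,*
$$\lim_{x\to\infty}\limsup_n\,\sup P\big(|\widehat{\mathrm{Err}}(K_T)-\mathrm{Err}|>xr_n\big)=0,$$
$$\lim_{x\to0}\liminf_n\,\inf_{\tilde E}\,\sup P\big(|\tilde E-\mathrm{Err}|>xr_n\big)=1 .$$

### 2.2. Cross-validation

Let $\mathrm{CV}$ be the leave-one-out error rate, where the standardization, the screening and the classifier are all recomputed after each deletion. It turns out to be a member of our family with a very small bandwidth. Put $K_{\rm cv}(x)=\sqrt n\,\varphi(\sqrt n\,x)$.

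**Theorem 4.** *Under (C1)–(C3) with $n_1=n_2$, there is a constant $C$ such that*
$$\mathrm{CV}=\widehat{\mathrm{Err}}(K_{\rm cv})+O_p\{n^{-3/10}(\log n)^C\}.\tag{2.2}$$
*Moreover, $\mathrm{CV}-\mathrm{Err}=O_p(n^{-1/4})$, and for every $x>0$,*
$$\limsup_nP\big(n^{1/4}|\mathrm{CV}-\mathrm{Err}|\le x\big)\le Cx .$$
*If $\max_j|m_j|=o_p(n^{1/4})$, then $(\mathrm{CV}-\mathrm{Err})/\widehat{\mathrm{se}}(K_{\rm cv})\xrightarrow{d}N(0,1)$.*

In particular, the coverage of the binomial interval $\mathrm{CV}\pm1.96\{\mathrm{CV}(1-\mathrm{CV})/n\}^{1/2}$ tends to zero.

### 2.3. Examples

**Proposition 1.** *Assume (C1)–(C3). Suppose that, for a constant $\varrho<1$, we have $\sum_{k\ne j}|(R^{-1})_{jk}|\le\varrho(R^{-1})_{jj}$ for all $j$. Then $\max_j|m_j|=O_p(\varrho\|\theta\|_\infty+\log n)$.*

**Example 1.** Let $R=(r^{|j-k|})$ with fixed $|r|<1$. Proposition 1 applies with $\varrho=2|r|/(1+r^2)$. The conditions on $m_j$ in Theorems 2 and 4 therefore hold if $\|\theta\|_\infty=o(n^{1/4})$.

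**Example 2.** Let $\Sigma$ be diagonal. Then $\varrho=0$, so these conditions always hold. The proof of Theorem 3 gives $\mathrm{Err}=\Psi(\tau\beta f_n)+o_p(1)$, and $f_n$ is bounded away from zero. Hence $\Psi(0)$, which ignores the screening, underestimates the error by a nonvanishing amount.

## 3. Discussions

In this paper, we obtain the optimal accuracy for estimating the error of SIDA after screening. The statistical cost of screening is a factor $(\log n)^{1/4}$ over the root-$n$ rate. For equal class sizes, leave-one-out cross-validation loses a factor $n^{1/4}$.

The results concern Gaussian data, proportional dimension, and fixed $\lambda$ and $\tau$. They do not cover keeping a prescribed number of features, tuning on the same data, or $p/n\to\infty$. The exact constant is established only for independent features. When $T$ is of order $\sqrt{\log n}$, the terms neglected in the normal approximation are smaller only by a power of $\log n$, so we make no claim about coverage in small samples. Extensions in these directions are left for future work.

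## Appendix

By scale invariance we take $\Lambda=I$. Put $N=n-2$, $h=n^{-1/2}$ and $s_j^2=D_{jj}$. The letter $C$ denotes a constant that may change from line to line, and "w.h.p." means with probability tending to one.

Standard Wishart bounds and a union bound show that w.h.p. $\|D-I\|\le h\log n$, $\|\hat R\|\le C$, and all principal submatrices of $\hat R$ of order at most $n^{2/3}$ have eigenvalues at least $1/C$. Unless stated otherwise, we condition on such an $S_n$. Then
$$t\sim N(\vartheta,\Omega),\qquad \vartheta=D^{-1/2}\theta,\qquad \Omega=D^{-1/2}RD^{-1/2},$$
and $\|t\|^2\le Cn$ both in mean and w.h.p. Let $s_0^2=\lambda_{\min}(\Omega)$. Write $t=t'+t''$, with independent $t'\sim N(\vartheta,\Omega-s_0^2I)$ and $t''\sim N(0,s_0^2I)$. Given $t'$, the coordinates of $t$ are independent. We write $E_j$ for expectation given $(t_l)_{l\neq j}$.

Let $P_B$ be the coordinate projection on $B$, and put
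$$Q_B=I-\hat RG_B=(I+\lambda^{-1}\hat RP_B)^{-1},\qquad W_B=Q_B\hat R .$$
Both have norm at most $C$, $W_B$ is symmetric, and $G_B=\lambda^{-1}P_BQ_B$. With $\Gamma=\lambda^{-1}(P_{B'}-P_B)$, the resolvent identity gives
$$Q_{B'}-Q_B=-W_{B'}\Gamma Q_B,\qquad G_{B'}-G_B=Q_{B'}^T\Gamma Q_B.\tag{A.1}$$
Hence, whenever $F\supset B\triangle B'$,
$$\begin{gathered}\|(Q_{B'}x)_F\|+\|(G_{B'}-G_B)x\|\le C\|(Q_Bx)_F\|,\\ |x^T(G_{B'}-G_B)x'|\le C\|(Q_Bx)_F\|\,\|(Q_Bx')_F\|.\end{gathered}\tag{A.2}$$
Put $m_j(x)=(\hat RG_{A\setminus j}x)_j$ and $\beta_j^H=(Q_{A\setminus j}H)_{jj}/\gamma_j$ for symmetric $H$. Then $m_j=m_j(t)$ and $\beta_j=\beta_j^{\hat R}$. Adding the single index $j$ in (A.1) gives
$$(Hw)_j=(HG_{A\setminus j}t)_j+1\{j\in A\}\beta_j^H(t_j-m_j),\qquad nc=\sum_{j\in A}\beta_j.\tag{A.3}$$
We have $|\beta_j^\Omega|\le C$. Also $1/C\le\beta_j\le1$, because $W_B\succeq\lambda\hat R/(\lambda+\|\hat R\|)$.

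For $j\ne k$ and $B=A\setminus\{j,k\}$, define
$$\kappa_{jk}=|(W_B)_{jk}|+|(Q_B\Omega)_{jk}|+|(Q_B\Omega)_{kj}|,\qquad z_{jk}(x)=|(\hat RG_Bx)_j|+|(\hat RG_Bx)_k|.$$

**Lemma 1.** *We have $\sum_k\kappa_{jk}^2\le C$ and*
$$\sum_jm_j(x)^2+\sum_{j\ne k}\kappa_{jk}^2\{z_{jk}(x)^2+x_j^2+x_k^2\}\le C\|x\|^2 .$$
*Replacing $A$ by $A\setminus k$ changes $\beta_j$ and $\beta_j^\Omega$ by at most $C\kappa_{jk}$. It changes $m_j(x)$ and $(\Omega G_Ax)_j$ by at most $C\kappa_{jk}\{z_{jk}(x)+|x_j|+|x_k|\}$.*

*Proof.* By (A.1), changing the membership of $j$ multiplies row $j$ of $Q_B$ by a factor in $[1/C,C]$. It changes row $k$ by $O(|(W_B)_{jk}|)$ times row $j$. The same holds with $j$ and $k$ exchanged. This gives the stated changes.

It also shows that $\kappa_{jk}$ is comparable to the same expression computed with $B=A$, whose squares have bounded row and column sums. Finally, put $x_j^*=|x_j|+|(Q_Ax)_j|$. Then (A.2) gives $|m_j(x)|\le Cx_j^*$ and $z_{jk}(x)\le C(x_j^*+x_k^*)$, while $\|x^*\|\le C\|x\|$. ∎

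Call $x$ *coordinatewise* if each $x_l$ is a function of $t_l$. Then $m_j(x)$ does not depend on $t_j$, and $\kappa_{jk}$ and $z_{jk}(x)$ do not depend on $(t_j,t_k)$. The conditional density of one or two coordinates of $t$ given the rest is bounded. Let $\mathcal I_\delta=\{j:||t_j|-\tau|\le\delta\}$. Averaging over these coordinates, in the manner of Wegner (1981), gives
$$\begin{gathered}E\sum_{j\in\mathcal I_\delta}m_j(x)^2\le C\delta\,E\|x\|^2,\\ E\sum_{j\ne k\in\mathcal I_\delta}\kappa_{jk}^2\{1+z_{jk}(x)^2\}\le C\delta^2(n+E\|x\|^2).\end{gathered}\tag{A.4}$$

The next lemma is the main tool for correlated features. For independent coordinates it is a familiar bound in the analysis of cross-validation (Kumar et al., 2013). It replaces the second-order Stein formula of Bellec and Zhang (2021), which requires weak differentiability. Here $\|\cdot\|_2$ is the $L^2$ norm of a random variable.

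**Lemma 2.** *Let $t$ be Gaussian with covariance eigenvalues in $[1/C,C]$. If $U_j=U_j(t)\in L^2$ and $E_jU_j=0$ for all $j$, then*
$$E\Big(\sum_jU_j\Big)^2\le C\sum_j\|U_j\|_2^2+C\sum_{j\ne k}d_{jk}^2,\qquad d_{jk}=\|U_j-E_kU_j\|_2 .$$

*Proof.* Let $\bar\zeta_j$ be $t_j-E_jt_j$ scaled to unit variance. Put $r_{jk}=E\bar\zeta_j\bar\zeta_k$ and $b_j=E_j(\bar\zeta_jU_j)$. The matrix $(r_{jk})$ has bounded norm, and its off-diagonal entries are bounded away from $\pm1$.

Fix $j\ne k$, write $r=r_{jk}$, and condition on the other coordinates. The standardized versions $x_j,x_k$ of $t_j,t_k$ satisfy $x_j=\sqrt{1-r^2}\,\bar\zeta_j-rx_k$, where $\bar\zeta_j$ is independent of $x_k$. Expand in orthonormal Hermite polynomials:
$$u=E_kU_j=\sum_{l\ge1}u_lH_l(x_j),\qquad v=E_jU_k=\sum_{l\ge1}v_lH_l(x_k).$$
Since $E(uU_k)=E(vU_j)=0$, Mehler's formula gives
$$E(U_jU_k)=E\{(U_j-u)(U_k-v)\}-E(uv)=rE(u_1v_1)+O(d_{jk}d_{kj}+r^2\|U_j\|_2\|U_k\|_2).$$
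Integration by parts gives
$$E_j(\bar\zeta_ju)=\sqrt{1-r^2}\sum_{l\ge1}\sqrt l\,(-r)^{l-1}u_lH_{l-1}(x_k).$$
Thus $\|b_j-u_1\|_2\le d_{jk}+C|r|\|U_j\|_2$, and the symmetric bound holds for $b_k-v_1$. Therefore
$$E(U_jU_k)=r_{jk}E(b_jb_k)+O\{d_{jk}^2+d_{kj}^2+r_{jk}^2(\|U_j\|_2^2+\|U_k\|_2^2)\}.$$
Sum over $j\neq k$, using $\|(r_{jk})\|\le C$ and $\|b_j\|_2\le\|U_j\|_2$. ∎

**Lemma 3.** *Condition on $t'$. Let $k_j(t_j)$ be centered with variance at most $V_0$, and let $x$ be coordinatewise. Then $E(\sum_jb_jk_j)^2$ is at most*

- *$CV_0n$, if $b_j=\beta_j$;*
- *$CV_0E\|x\|^2$, if $b_j=\beta_jm_j(x)$;*
- *$CV_0(n+E\|t\|^2)$, if $b_j=\psi(m_j)$ for a fixed bounded Lipschitz function $\psi$.*

*Proof.* Apply Lemma 2 to $U_j=b_jk_j$. Let $b_j^{(k)}$ be $b_j$ computed with $A\setminus k$. It does not depend on $t_k$, and neither weight depends on $t_j$. Hence $d_{jk}^2\le V_0E(b_j-b_j^{(k)})^2$, and Lemma 1 bounds the sum. ∎

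**Lemma 4.** *Unconditionally,*
$$w^T\hat Rw=(1-c)^2w^T\Omega w+O_p(\sqrt n),\qquad \sum_j\{\beta_j-(1-c)\beta_j^\Omega\}^2=O_p(1).$$

*Proof.* The set $A$ depends on $S_n$, and we first remove this dependence. Let $P^*$ be the law of $(t,S_n)$ under which $t\sim N(\theta,R)$ is independent of $S_n$. With $L=D^{-1/2}-I$, twice the Kullback–Leibler divergence $\mathrm{KL}(P\,\|\,P^*)$ equals
$$E\Big[\theta^TLR^{-1}L\theta+\mathrm{tr}(R^{-1}LRL)+2\sum_j\{L_{jj}-\log(1+L_{jj})\}\Big]\le C\frac{\|\theta\|^2+p}{n}\le C.$$
So events whose $P^*$-probability tends to zero also have $P$-probability tending to zero. We may therefore work under $P^*$ and condition on $t$.

Write $S_n=N^{-1}\sum_{i\le N}g_ig_i^T$ with independent $g_i\sim N(0,R)$. Fix a set $B$ and vectors $x,y,z$ of norm at most one. Put
$$M=S_n+\lambda D,\qquad \mathsf G=D^{-1/2}G_BD^{-1/2},\qquad u=y+\mathsf G(x-My),\qquad c_B=\mathrm{tr}(\mathsf GS_n)/n .$$
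A superscript $i$ indicates that $g_i$ is omitted. The norms of $M$, $M^{-1}$ and $u$ have bounded moments of every order, and the next estimates hold in every $L^q$.

We have
$$u-u^i=-N^{-1}\mathsf G\{g_ig_i^T+\lambda\,\mathrm{diag}(g_ig_i^T)\}u^i .$$
Since $u^i$ is independent of $g_i$, both $g_i^Tu^i$ and $\|\mathrm{diag}(g_ig_i^T)u^i\|$ are $O(1)$. Hence
$$\|u-u^i\|=O(h),\qquad g_i^Tu=(1-l_i)g_i^Tu^i+O(h),\qquad l_i=g_i^T\mathsf Gg_i/N .$$
The diagonal part of $M-M^i$ has norm $O(\log n/n)$. The Sherman–Morrison formula and concentration of quadratic forms then give $l_i=q/(1+q)+O(h)$, where $q=\mathrm{tr}(R\mathsf G)/N$. The $l_i$ average to $nc_B/N$, so $l_i=c_B+O(h)$.

Let $Y_i=(g_i^Tu^i)^2-(u^i)^TRu^i$, which is centered given the other vectors. Omitting $g_l$ as well changes it by $O(h)$. Thus $E(Y_iY_l)=E\{(Y_i-Y_i^l)(Y_l-Y_l^i)\}=O(1/n)$ for $i\ne l$. The same holds for $(g_i^Tz)(g_i^Tu^i)-z^TRu^i$. Consequently, in $L^2$,
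$$u^TS_nu=(1-c_B)^2u^TRu+O(h),\qquad z^TS_nu=(1-c_B)z^TRu+O(h).$$

For the first claim, take $B=A$, $y=0$ and $x=t/\|t\|$. Note that $D^{-1/2}w=\mathsf GD^{1/2}t$, $\|D^{1/2}t-t\|=O_p(1)$ and $\|t\|=O_p(\sqrt n)$.

For the second claim, take $B=A\setminus j$, $x=0$, and let $y=z$ be the $j$th basis vector. Then $(S_nu)_j=s_j^2\gamma_j\beta_j$, $(Ru)_j=s_j^2\gamma_j\beta_j^\Omega$ and $c_B=c+O(1/n)$. Now sum the squared errors over $j$. ∎

### A.1. Proof of Theorem 1

Put $\xi=t-\vartheta$, $\Xi=\xi^Tw/n$ and $v^2=w^T\Omega w/n$. The error of the overall sample mean is independent of $(t,S_n)$, and it shifts each standardized margin by an $N(0,1/n)$ variable. Hence
$$\mathrm{Err}=\frac12\sum_{i=1}^2\Phi\Big(-\frac{na-2n_{3-i}\Xi}{2\sqrt{n_1n_2}\,v}\Big)+O_p(h).\tag{A.5}$$
Given $t'$, each $|t_j|$ exceeds $\tau$ with probability at least $1/C$. So w.h.p. $\|t_A\|^2\ge n/C$ and $1/C\le v\le C$. Since $\hat R$ has rank at most $N$ and bounded norm, $1-c\ge1/C$. Lemma 4 gives $\sigma=(1-c)v+O_p(h)$.

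*Step 1: Stein's formula.* Let $\zeta=\Omega^{-1}\xi$ and $f=\Omega w$, so that $n\Xi=\sum_j\zeta_jf_j$. Let $p_j$ be the conditional density of $t_j$ given the other coordinates. It satisfies $p_j'=-\zeta_jp_j$. Integrating by parts in (A.3),
$$E_j(\zeta_jf_j)=\beta_j^\Omega\Big[E_j1\{j\in A\}+\sum_\nu(\tau-\nu m_j)p_j(\nu\tau)\Big].$$
Put $\pi_{j\nu}=s_0^{-1}\varphi\{(\nu\tau-t_j')/s_0\}$ and $g_{j\nu}=E(\pi_{j\nu}\mid t)$. Then $E_jg_{j\nu}=p_j(\nu\tau)$, and $g_{j\nu}$ is a bounded Lipschitz function of $t_j-s_0^2\zeta_j$. Thus
$$U_j=\zeta_jf_j-\beta_j^\Omega\Big[1\{j\in A\}+\sum_\nu(\tau-\nu m_j)g_{j\nu}\Big]$$
satisfies $E_jU_j=0$. Since $\zeta_j$ is independent of the other coordinates, (A.3) gives $\|U_j\|_2^2\le CE(1+f_j^2+t_j^2+m_j^2)$. These bounds sum to at most $Cn$.

Write $\Omega^{-1}=(\omega_{jk})$. Form $U_j^{(k)}$ by replacing $A$ with $A\setminus k$, and $\zeta_j$ with $\zeta_j-\omega_{jk}\zeta_k/\omega_{kk}$, including inside $g_{j\nu}$. The result does not depend on $t_k$. By Lemma 1,
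$$|U_j-U_j^{(k)}|\le C(1+|\zeta_j|)\kappa_{jk}\{1+z_{jk}(t)+|t_j|+|t_k|\}+C|\omega_{jk}\zeta_k|(1+|f_j^{(k)}|+|m_j^{(k)}|).$$
In the first term, condition on the coordinates other than $j,k$. Equivalence of Gaussian moments removes the factor $1+|\zeta_j|$ from its second moment. In the second term, $\zeta_k$ is independent of the last factor. Lemma 1 and $\sum_k\omega_{jk}^2\le C$ now give $\sum_{j\ne k}d_{jk}^2\le Cn$. By Lemma 2, $\sum_jU_j=O_p(\sqrt n)$.

*Step 2: removing $\Omega$.* Given $t$, the vector $t'$ is Gaussian with bounded covariance. By the Gaussian Poincaré inequality, replacing $g_{j\nu}$ with $\pi_{j\nu}$ changes $\sum_jU_j$ by $O_p(\sqrt n)$. Multiply by $1-c$, and use Lemma 4 and the Cauchy–Schwarz inequality. This gives
$$(1-c)\Xi=c+J^*+O_p(h),\qquad J^*=\frac1n\sum_{j,\nu}\alpha_{j\nu}\pi_{j\nu}.$$
With (A.5), we obtain
$$\mathrm{Err}=\Psi(J^*)+O_p(h).\tag{A.6}$$
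W.h.p., $|J^*|\le C$, $|\Psi''|\le C$, and $\Psi'$ is bounded above and away from zero on any fixed bounded interval.

*Step 3: the kernel.* Let $K=K_T$, or let $K=K_{\rm cv}$ and $T=\sqrt n$. In both cases $|K(x)|\le C\min(T,1/|x|)$, and
$$E\{K(t_j-\nu\tau)\mid t'\}=\pi_{j\nu}+O(h).$$
For $K_T$, Fourier inversion bounds the remainder by $C\exp(-s_0^2T^2/2)$, and $s_0^{-2}\le c_0(1+h\log n)$. For $K_{\rm cv}$, the remainder is $O(1/n)$.

Let $k_{j\nu}$ be $K(t_j-\nu\tau)$ centered given $t'$. Its variance is at most $CT$, so Lemma 3 gives
$$J(K)-J^*=\frac1n\sum_{j,\nu}\alpha_{j\nu}k_{j\nu}+O_p(h)=O_p(\sqrt{T/n}).\tag{A.7}$$
Together with (A.6), this proves Theorem 1. ∎

### A.2. Proof of Theorem 2

We treat both kernels. For a window $\delta$, define $t_j^\circ=\tau\,\mathrm{sign}(t_j)$ on $\mathcal I_\delta$ and $t_j^\circ=t_j$ elsewhere. Let $\mathcal G_\delta$ be generated by $(S_n,t',t^\circ,A)$. Given $\mathcal G_\delta$, the $t_j$ with $j\in\mathcal I_\delta$ are independent. Each is a normal variable restricted to a cell of length $\delta$ adjacent to $\tau$ or $-\tau$. Also $E(\|t-t^\circ\|^2\mid t')\le Cn\delta^3$.

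Take $\delta=T^{-1/2}$ and put $\bar K_{j\nu}=E\{K(t_j-\nu\tau)\mid\mathcal G_\delta\}$. On a cell, the density $\phi$ of $t_j$ given $t'$ satisfies $\sup\phi^2\le C\inf\phi$. Hence
$$E(\bar K_{j\nu}^2\mid t')\le C\int_{|x|>\delta}K^2+\frac C\delta\Big(\int_0^\delta|K|\Big)^2\le\frac{C\log^2T}{\delta}=o(T).$$
Put $\alpha_{j\nu}^\circ=\beta_j\{\tau-\nu m_j(t^\circ)\}$, which is $\mathcal G_\delta$-measurable, and define
$$X_j=(nT)^{-1/2}\sum_\nu\alpha_{j\nu}^\circ\{K(t_j-\nu\tau)-\bar K_{j\nu}\}.$$
Apply Lemma 3 once to the centered $\bar K_{j\nu}$, and once with $x=t-t^\circ$. Then (A.6) and (A.7) give
$$\widehat{\mathrm{Err}}(K)-\mathrm{Err}=\Psi'\{J(K)\}\sqrt{T/n}\,\Big\{\sum_jX_j+o_p(1)\Big\}.\tag{A.8}$$
Given $\mathcal G_\delta$, the $X_j$ are independent and centered, and $|X_j|\le C\sqrt{T/n}\max_\nu|\alpha^\circ_{j\nu}|$.

Put $\hat V_j=(nT)^{-1}\sum_\nu\alpha_{j\nu}^2K(t_j-\nu\tau)^2$. The weights do not depend on $t_j$, and the kernel term with $\nu\ne\mathrm{sign}(t_j)$ is bounded. The two second-moment bounds above therefore give
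$$\sum_j\hat V_j=O_p(1),\qquad \sum_j|X_j^2-\hat V_j|=o_p(1).\tag{A.9}$$

For a lower bound, choose a Lipschitz $\psi:\mathbb R\to[0,1]$ equal to one on $(-\infty,0]$ and zero on $[\tau/2,\infty)$. Then
$$\hat V_j\ge\frac{1}{Cn}\sum_\nu\psi(\nu m_j)\,T\,1\{|t_j-\nu\tau|\le1/T\}.$$
By Lemma 3, replacing the indicators by their means given $t'$ changes the sum over $j$ by $o_p(1)$. We have $\psi(m_j)+\psi(-m_j)\ge1$, and w.h.p. half of the $|t_j'|$ are at most $C$. So the sum is at least $1/C$ w.h.p. This proves the assertion on $\widehat{\mathrm{se}}$.

The same lower bound holds for the sum over $\mathcal L=\{j:\max_\nu|\alpha_{j\nu}^\circ|\le\log n\}$. Indeed, the omitted part of the right side has mean at most $C/\log^2n$, by Lemma 1 and the bounded conditional density. On $\mathcal L$ we have $\max|X_j|\to0$. Hence $\sum_{\mathcal L}X_j^2$ differs from its conditional mean by $o_p(1)$, and $\sum_{\mathcal L}\mathrm{Var}(X_j\mid\mathcal G_\delta)\ge1/C$ w.h.p. The Berry–Esseen theorem for this part of the sum, conditionally on the remaining part, gives
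$$\limsup_nP\Big(\Big|\sum_jX_j\Big|\le x\Big)\le Cx.\tag{A.10}$$

Finally, $\max_j|m_j(t-t^\circ)|\le C\|t-t^\circ\|=o_p(\sqrt{n/T})$. If $\max_j|m_j|=o_p(\sqrt{n/T})$, all the $X_j$ are therefore bounded by a $\mathcal G_\delta$-measurable $o_p(1)$ variable. Lindeberg's theorem gives $\sum_jX_j/(\sum_jX_j^2)^{1/2}\xrightarrow{d}N(0,1)$. Now use (A.8) and (A.9). ∎

### A.3. Proof of Theorem 3

When $R=I$, the matrix $\hat R$ is independent of $(D,t,t')$, and its law is invariant under conjugation by diagonal sign matrices. Let $L=L(\hat R,A)$ have zero diagonal and be conjugated along with $\hat R$. Averaging over the signs shows that, for vectors $x,x'$ determined by $(D,t,t')$,
$$x^TLx'=O_p\Big\{\Big(\sum_{j,k}x_j^2L_{jk}^2x_k'^2\Big)^{1/2}\Big\}.\tag{A.11}$$
Also $\beta_j^\Omega=1/(s_j^2\gamma_j)$. With $\gamma=1-c+\lambda$, Lemma 4 gives
$$\sum_j(\gamma_j-\gamma)^2+\sum_j(\beta_j-\beta)^2=O_p(1).\tag{A.12}$$

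*Part (a).* The matrix $L_{jk}=\beta_j(\hat RG_{A\setminus j})_{jk}$ has columns of bounded norm, by Lemma 1. So (A.11) gives $\sum_j\beta_jm_j\pi_{j\nu}=O_p(\sqrt n)$. Thus (A.6) remains valid when the $m_j$ are deleted from $J^*$. The rest of Sections A.1 and A.2 applies with $c_0=1$ and $\alpha_{j\nu}=\tau\beta_j$, and proves the normal limit.

Given $D$, the $t_j$ are independent with densities $s_j\varphi(s_jx-\theta_j)$, and $\int K_T^2=T/\pi$. Chebyshev's inequality gives
$$\sum_{j,\nu}K_T(t_j-\nu\tau)^2=nT\{f_n/\pi+o_p(1)\},\qquad \sum_{j,\nu}K_T(t_j-\nu\tau)=n\{f_n+o_p(1)\}.$$
By (C3), $f_n\ge1/C$. With (A.12), these prove (2.1) and the formula in Example 2.

*Part (b).* Constants may now depend on $\Pi$, $\eta_0$ and the choices below. Let $\pi_0$ be the convolution of $\Pi$ with a rescaled Student $t_3$ density. Choose the scale so that $\pi_0$ is within distance $\eta_0/2$ of $\Pi$. Then
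$$\pi_0(x)\ge(1+x^2)^{-2}/C,\qquad \pi_0(x)\le C(1+|x-z|)^4\pi_0(z).$$
Hence $f_0=\pi_0*\varphi$ is comparable to $\pi_0$, and $|f_0'|\le Cf_0$. Put $F=f_0(\tau)+f_0(-\tau)$ and $T=\sqrt{\log n}$.

Choose a real even Schwartz function $H$ with $\int H=0$ and $\int H^2=1$, whose Fourier transform is supported in $[-1+\eta,1-\eta]$ for some $\eta>0$. By approximating the sinc function, we can make $H(0)$ arbitrarily close to $\pi^{-1/2}$. Define
$$d(z)=\sqrt{T/F}\sum_\nu f_0(\nu\tau)H\{T(z-\nu\tau)\},\qquad \psi=d/f_0 .$$
Then $\int\psi f_0=0$, $\int\psi^2f_0\to1$, $|\psi|\le CT^{1/2}$ and $|\psi'|\le CT^{3/2}$.

Define $\varpi$ through its Fourier transform $\hat\varpi(u)=\hat d(u)e^{u^2/2}$, so that $\varpi*\varphi=d$. Four integrations by parts give
$$|\varpi(x)|\le CT^5n^{(1-\eta)/2}(1+x^2)^{-2}=o(\sqrt n)\,\pi_0(x).$$
For each fixed $b\in\mathbb R$ and large $n$, $\pi_b=\pi_0+b\varpi/\sqrt p$ is therefore a probability density, and $\pi_b/\pi_0\to1$ uniformly. Let $P_b$ be the model in which the $\theta_j$ are drawn independently from $\pi_b$. Then $\theta\in\Theta_n$ w.h.p.

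The data consist of $Z=D^{1/2}t$ and independent ancillary variables. Under $P_b$, the $Z_j$ are independent with density $f_b=f_0(1+b\psi/\sqrt p)$. A Taylor expansion gives
$$\log\frac{dP_b}{dP_0}=\frac b{\sqrt p}\sum_j\psi(Z_j)-\frac{b^2}2+o_p(1)$$
for the laws of the data, and $p^{-1/2}\sum_j\psi(Z_j)\xrightarrow{d}N(0,1)$ under $P_0$. The local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) then states that, for any estimators $\hat b$,
$$\sup_{\mathcal B\text{ finite}}\liminf_n\max_{b\in\mathcal B}P_b(|\hat b-b|>x)\ge2\Phi(-x).\tag{A.13}$$

It remains to relate $\mathrm{Err}$ to $b$. Given the data, the $\theta_j$ are independent, with means $Z_j+(f_b'/f_b)(Z_j)$ and bounded variances. So under $P_b$,
$$\Xi=\Xi_b+O_p(h),\qquad \Xi_b=-\frac1n\sum_j\frac{w_j}{s_j}\frac{f_b'}{f_b}(Z_j).$$
Put $\chi=\{\log(1+b\psi/\sqrt p)\}'$, so that $|\chi|\le ChT^{3/2}$. Put $x_j=\chi(Z_j)/s_j$. Then $n(\Xi_0-\Xi_b)=x^TG_At$. Use (A.11) for the off-diagonal part of $G_A$, and (A.12) for its diagonal entries $1/\gamma_j$. This gives
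$$x^TG_At=\gamma^{-1}\sum_{j\in A}x_jt_j+O_p(T^{3/2})=\frac p\gamma\int_{|z|>\tau}\chi(z)zf_0(z)\,dz+O_p(T^2).$$
The second equality uses Chebyshev's inequality for the independent pairs $(Z_j,s_j)$, together with $s_j=1+O(h)$ in $L^2$ and $f_b/f_0=1+O(h\sqrt T)$. Integrating by parts, the integral equals
$$-\frac{b\tau}{\sqrt p}\{d(\tau)+d(-\tau)\}+o(h)=-b\tau H(0)\sqrt{TF/p}+o(h\sqrt T).$$

Let $E^\circ$ be the main term of (A.5) with $\Xi_0$ in place of $\Xi$. Since $\Sigma$ is known, $E^\circ$ is a statistic, and it does not involve $b$. The derivative of that main term in $\Xi$ is $(1-c)\Psi'(J_0)+o_p(1)$. Moreover, $(1-c)/\gamma=\beta$ and $nf_n/p\to F$. By (2.1), under $P_b$,
$$\mathrm{Err}=E^\circ+\{b\sqrt\pi H(0)+o_p(1)\}\,\widehat{\mathrm{se}}_0 .$$
Apply (A.13) to $\hat b=(\tilde E-E^\circ)/\{\sqrt\pi H(0)\widehat{\mathrm{se}}_0\}$. The supremum over $\Theta_n$ dominates each $P_b$-probability up to $o(1)$. Letting $\sqrt\pi H(0)\to1$ completes the proof. ∎

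### A.4. Proof of Theorem 4

By (A.8), (A.10) and the end of Section A.2, it suffices to prove (2.2). We write $\ell$ for a power of $\log n$ that may change from line to line. We ignore events whose probability is smaller than every power of $n$. This is harmless, since all variables below have polynomially bounded moments.

*Step 1: conditioning on $(t,S_n)$.* For an observation $x$ in class $i$, put $\tilde\varepsilon=(-1)^{i-1}D^{-1/2}(x-\bar x_i)$. In the units given by $D$, deleting this observation changes

- the mean difference from $2ht$ to $2ht-2\tilde\varepsilon/N$;
- the pooled covariance matrix from $\hat R$ to $\frac N{N-1}(\hat R-nN^{-2}\tilde\varepsilon\tilde\varepsilon^T)$.

Its signed displacement from the new midpoint is $ht+(1+1/N)\tilde\varepsilon$. Ties almost surely require an empty selected set. Apart from them, the indicator of misclassification is one fixed function of $(\tilde\varepsilon,t,S_n)$.

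Fix an $N\times p$ matrix $\mathsf X$ with $\mathsf X^T\mathsf X=N\hat R$. Given $(t,S_n)$, the $n$ residuals are jointly distributed as $(N/n)^{1/2}\mathsf X^Tv_i$. Here the $v_i$ are unit vectors with inner products $0$ or $-2/N$, rotated by a common Haar matrix.

Expand the indicator in spherical harmonics, as in Klartag and Regev (2011). The covariance of two terms is at most $\sup_{k\ge1}|P_k(v_i^Tv_l)|$, where $P_k$ is the normalized Gegenbauer polynomial. Laplace's formula states that $P_k(x)=E(x+\mathrm i\sqrt{1-x^2}\,U)^k$, with $U$ a coordinate of a uniform unit vector in $\mathbb R^{N-1}$. It gives $|P_k(x)|\le|x|+1/(N-1)$ for $k\ge1$. Thus
$$\mathrm{CV}=E(\mathrm{CV}\mid t,S_n)+O_p(h).$$
For a single residual we may write $\tilde\varepsilon=\{1+O(h\log n)\}\varepsilon$, where $\varepsilon\sim N(0,\hat R)$ is independent of $(t,t')$.

*Step 2: the leave-one-out score.* Put $r=Q_At$, $q=Q_A\varepsilon$ and $\mathcal I=\mathcal I_{2h\log n}$. W.h.p.,
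$$|\mathcal I|+\|r_{\mathcal I}\|^2+\|(W_Aw)_{\mathcal I}\|^2\le\ell\sqrt n.\tag{A.14}$$
The first two terms are covered by (A.4). For the third, (A.1) shows that $|(W_Aw)_j|+|t_j-m_j|$ is comparable to $|(W_{A\setminus j}G_{A\setminus j}t)_j|+|t_j-m_j|$. The same averaging over $t_j$ then applies.

We may assume that $\|\varepsilon\|_\infty$, $\|q\|_\infty$ and $|h\varepsilon^Tw|$ are at most $\log n$, and that $|\varepsilon^TG_A\varepsilon/n-c|\le h\log n$. The recomputed $t$ statistics equal $\{t_j-h\varepsilon_j+O(\log^2n/n)\}\{1+O(\log^2n/n)\}$. So the recomputed set $B'$ differs from
$$B=\{j:|t_j-h\varepsilon_j|>\tau\}$$
only on $F'=\{j:||t_j-h\varepsilon_j|-\tau|\le\log^3n/n\}$. Both $B$ and $B'$ agree with $A$ outside $\mathcal I$.

Put $a'=t^TG_{B'}t/n$, $b'=h\varepsilon^TG_{B'}t$ and $c'=\varepsilon^TG_{B'}\varepsilon/n$. By (A.2) and (A.14), $a'=a+O(\ell h)$, $c'=c+O(\ell h)$ and $|b'|\le\ell$. The diagonal regularizer changes by $O(\ell/n)$ in norm. By the Sherman–Morrison formula, the signed score is a positive multiple of
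$$a'+\frac{b'-c'}{1-c'}+O(\ell h).$$
Hence misclassification occurs exactly when $b'+(1-c)a-c+O(\ell h)<0$.

*Step 3: a Gaussian integration.* Let $\mathcal F$ be generated by $(t,S_n,\varepsilon_{\mathcal I})$. It determines $B$ and $F'$. Given $\mathcal F$, the coordinates of $Q_B\varepsilon$ are Gaussian with bounded variances. So (A.2) gives $|b'-h\varepsilon^TG_Bt|\le Y$, where
$$Y=Ch\big\{\|E(Q_B\varepsilon\mid\mathcal F)_{F'}\|+|F'|^{1/2}\log n\big\}\|(Q_Bt)_{F'}\|.$$
Apply the argument for (A.4) given $\varepsilon$, with $B$ in place of $A$ and a window of length $\ell/n$. It shows that $|F'|$, $\|(Q_B\varepsilon)_{F'}\|^2$ and $\|(Q_Bt)_{F'}\|^2$ have means at most $\ell$. Thus $EY\le\ell h$.

Given $\mathcal F$, the variable $h\varepsilon^TG_Bt$ is Gaussian. With $w_B=G_Bt$, its variance is
$$n^{-1}\{w_B^T\hat Rw_B-(\hat Rw_B)_{\mathcal I}^T\hat R_{\mathcal I\mathcal I}^{-1}(\hat Rw_B)_{\mathcal I}\}=\sigma^2+O(\ell h).$$
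This follows from (A.2), (A.14), $\hat Rw=t-r$ and $\|\hat R_{\mathcal I\mathcal I}^{-1}\|\le C$. Therefore
$$P(\text{misclassification}\mid\mathcal F)=\Phi\Big\{-\frac{(1-c)a-c+\mu}{\sigma}\Big\}+O(\ell h+Y),\tag{A.15}$$
where $\mu=E(h\varepsilon^Tw\mid\mathcal F)+E(X\mid\mathcal F)$ and $X=h\varepsilon^T(G_B-G_A)t$. Given $(t,S_n)$, the first part of $\mu$ is centered, with variance at most $C\|(\hat Rw)_{\mathcal I}\|^2/n\le\ell h$.

*Step 4: the main part of $X$.* Put $F=A\triangle B$, and let $\varsigma_j=-1$ on $A$ and $\varsigma_j=1$ elsewhere. Split $W_A+\lambda\,\mathrm{diag}(\varsigma_j)$ into its diagonal part $L$ and its off-diagonal part $O$. By (A.1),
$$X=h\,q_F^T\{(L+O)_{FF}\}^{-1}r_F .$$
By (A.2), the inverse has bounded norm for every $F$. Write $X=X^{(0)}+X^{(1)}$, where $X^{(0)}=h\sum_{j\in F}q_jr_j/L_{jj}$.

We have $E(q_j\mid\varepsilon_j,t)=(W_A)_{jj}\varepsilon_j$ and $(W_A)_{jj}r_j/L_{jj}=\varsigma_j\beta_j(t_j-m_j)$. Also $\varsigma_j1\{j\in F\}=1\{j\in B\}-1\{j\in A\}$, and
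$$E\big[\varepsilon_j1\{j\in B\}\mid t\big]=-\sum_\nu\nu\,\varphi\{(t_j-\nu\tau)/h\}.$$
Consequently,
$$E(X^{(0)}\mid t,S_n)=-\frac1n\sum_{j,\nu}\beta_j(\nu t_j-\nu m_j)K_{\rm cv}(t_j-\nu\tau)=-J(K_{\rm cv})+O_p(h).$$

To bound the conditional variance of $X^{(0)}$, add independent standard normal variables to the $q_j$. This can only increase the variance. The resulting Gaussian pairs $(\varepsilon_j,q_j)$ each have covariance at least $I/C$, and their joint covariance has bounded norm. So the projections $\mathsf P_j$ onto their spans satisfy $\sum_j\mathsf P_j\preceq CI$, and $\sum_j\mathsf P_j^{\otimes k}\preceq CI$ on every Wiener chaos. The variance of a sum of functions of the pairs is thus at most $C$ times the sum of the variances. This gives
$$\mathrm{Var}(X^{(0)}\mid t,S_n)\le Ch^2\|r_{\mathcal I}\|^2\le\ell h.$$

*Step 5: the remainder.* Use the rounding of Section A.2 with $\delta=n^{-1/5}$. The term $X^{(1)}$ is linear in $r=Q_At$. By (A.4), replacing $r$ with $Q_At^\circ$ changes it by at most
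$$Ch\|q_{\mathcal I}\|\,\|\{Q_A(t-t^\circ)\}_{\mathcal I}\|\le\ell\delta^{3/2}\quad\text{w.h.p.}$$
Put $\tilde q=L^{-1}q$ and $\tilde r=L^{-1}Q_At^\circ$. After this replacement, $|X^{(1)}|$ is at most
$$h|\tilde q_F^TO_{FF}\tilde r_F|+Ch\|O_{FF}\tilde q_F\|\,\|O_{FF}\tilde r_F\|.\tag{A.16}$$
By (A.4), w.h.p.,
$$\sum_{j\in\mathcal I_\delta}(1+\tilde r_j^2)\le\ell n\delta,\qquad \sum_{j,k\in\mathcal I_\delta}O_{jk}^2(1+\tilde r_k^2)\le\ell n\delta^2 .$$

Condition on $(\mathcal G_\delta,\varepsilon)$, which fixes $O$, $\tilde q$ and $\tilde r$. We may assume $|t_j'|\le C\log n$ on $\mathcal I_\delta$, so the density on each cell is at most $2/\delta$. The indicators $1\{j\in F\}$ are then independent, with means at most $\bar\pi=\ell h/\delta$, and they vanish outside $\mathcal I_\delta$. Separating each indicator into its mean and its fluctuation gives
$$E\|O_{FF}\tilde r_F\|^2+E\|O_{FF}\tilde q_F\|^2\le\ell(\bar\pi^3n\delta+\bar\pi^2n\delta^2)\le\ell,$$
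$$E|\tilde q_F^TO_{FF}\tilde r_F|\le\ell\{\bar\pi^2n\delta+\bar\pi(n\delta^2)^{1/2}\}\le\ell/\delta .$$
In the last line, the first term bounds the constant and linear parts in $L^1$. The second bounds the product of the fluctuations in $L^2$. So (A.16) has conditional mean at most $\ell h/\delta$, and
$$E(|X^{(1)}|\mid t,S_n)=O_p(\ell n^{-3/10}).$$

We have shown that, given $(t,S_n)$, $\mu+J(K_{\rm cv})$ is the sum of a centered variable with variance $O_p(\ell h)$ and a variable with mean absolute value $O_p(\ell n^{-3/10})$. A second-order Taylor expansion in (A.15), together with Step 1, proves (2.2). ∎

### A.5. Proof of Proposition 1

Work under the law $P^*$ of Lemma 4, and condition on $t$ with $\|t\|^2\le Cn$. For $B\subset A$, put $y^B=\hat RG_Bt$.

Let $j\notin B$. Regress the $j$th column of the Gaussian matrix generating $S_n$ on the other columns. With $b_{jk}=-(R^{-1})_{jk}/(R^{-1})_{jj}$, this gives
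$$s_jy_j^B=\sum_{k\ne j}b_{jk}s_ky_k^B+e_j^B .$$
Given the other columns, $e_j^B$ is centered normal, with variance at most $t^TG_B\hat RG_Bt/N\le C$. For $k\in B$, (A.3) applied to $B$ shows that $y_k^B$ is a convex combination of $t_k$ and $y_k^{B\setminus k}$.

Let $M_l$ be the maximum of $|y_j^B|$ over $B\subset A$ with $|A\setminus B|\le l$ and $j\notin B$. Fix a large constant $C_1$. By a union bound, w.h.p., for all $l\le C_1\log n$,
$$M_l\le\varrho\{1+o(1)\}\max(M_{l+1},\|t\|_\infty)+C\log n .$$
Since $M_l\le C\sqrt n$ for every $l$, iteration gives $M_1\le C(\varrho\|t\|_\infty+\log n)$. Finally, $\max_j|m_j|\le M_1$ and $\|t\|_\infty\le\|\theta\|_\infty+O_p(\log n)$. ∎

## References

Ambroise, C. and McLachlan, G. J. (2002). Selection bias in gene extraction on the basis of microarray gene-expression data. *Proceedings of the National Academy of Sciences* **99**, 6562–6566.

Austern, M. and Zhou, W. (2020). Asymptotics of cross-validation. *arXiv:2001.11111*.

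Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *The Annals of Statistics* **49**, 1864–1903.

Deledalle, C.-A., Peyré, G. and Fadili, J. (2013). Stein COnsistent Risk Estimator (SCORE) for hard thresholding. *arXiv:1301.5874*.

Dobriban, E. and Wager, S. (2018). High-dimensional asymptotics of prediction: Ridge regression and classification. *The Annals of Statistics* **46**, 247–279.

Efron, B. (2009). Empirical Bayes estimates for large-scale prediction problems. *Journal of the American Statistical Association* **104**, 1015–1028.

Fan, J. and Fan, Y. (2008). High-dimensional classification using features annealed independence rules. *The Annals of Statistics* **36**, 2605–2637.

Fisher, R. A. (1936). The use of multiple measurements in taxonomic problems. *Annals of Eugenics* **7**, 179–188.

Friedman, J. H. (1989). Regularized discriminant analysis. *Journal of the American Statistical Association* **84**, 165–175.

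Kim, A. K. H. (2014). Minimax bounds for estimation of normal mixtures. *Bernoulli* **20**, 1802–1818.

Klartag, B. and Regev, O. (2011). Quantum one-way communication can be exponentially stronger than classical communication. In *ACM Symposium on Theory of Computing*, 31–40.

Kumar, R., Lokshtanov, D., Vassilvitskii, S. and Vattani, A. (2013). Near-optimal bounds for cross-validation via loss stability. In *International Conference on Machine Learning*.

Li, M., Wang, C., Yin, Y. and Zheng, S. (2025). High-dimensional scale invariant discriminant analysis. *Statistica Sinica* **35**, 1991–2012.

McLachlan, G. J., Chevelu, J. and Zhu, J. (2008). Correcting for selection bias via cross-validation in the classification of microarray data. *arXiv:0805.2501*.

Mikkelsen, F. R. and Hansen, N. R. (2018). Degrees of freedom for piecewise Lipschitz estimators. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* **54**, 819–841.

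Nachum, I., Urbanke, R. and Weinberger, T. (2025). The structure of cross-validation error: Stability, covariance, and minimax limits. *arXiv:2511.03554*.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *The Annals of Statistics* **9**, 1135–1151.

The variance of cross-validation in the proportional regime: Exact laws and critical learners (2027). *arXiv:2612.41595*.

Tibshirani, R. J. (2015). Degrees of freedom and model search. *Statistica Sinica* **25**, 1265–1296.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

Wang, C. and Jiang, B. (2018). On the dimension effect of regularized linear discriminant analysis. *Electronic Journal of Statistics* **12**, 2709–2742.

Wegner, F. (1981). Bounds on the density of states in disordered systems. *Zeitschrift für Physik B* **44**, 9–15.

Zhang, C.-H. (1997). Empirical Bayes and compound estimation of normal means. *Statistica Sinica* **7**, 181–193.

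Zollanvari, A. and Dougherty, E. R. (2015). Generalized consistent error estimator of linear discriminant analysis. *IEEE Transactions on Signal Processing* **63**, 2804–2814.
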